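# The price of efficiency for instance-optimal private M-estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how close an efficient mechanism can come to instance-optimality when it releases the minimizer of a convex Lipschitz empirical risk in $d$ dimensions under pure differential privacy. The benchmark is the local-minimax $\ell_2$ risk over neighborhoods of $\widetilde O(d/\varepsilon)$ records. For every loss family containing the linear functions, we give a polynomial-time mechanism whose error on every dataset is within a factor $\widetilde O(d^{1/3})$ of this risk, apart from a polynomially small additive term. It needs no smoothness or growth condition.

The exponent $1/3$ is optimal for general convex losses accessed through values and gradients: a factor $\gamma\le d^{1/3}/48$ requires $\exp(\Omega(d/\gamma^2))$ queries. The hard objectives are smooth and strongly convex, and for large samples one exponential-time private mechanism solves them all. Under the randomized exponential time hypothesis, a factor $\Omega(d^{1/6})$ is unavoidable even given the source code of the losses.

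## 1 Introduction

A private mechanism is instance-optimal if, on every dataset, it is about as accurate as the best mechanism designed for a neighborhood of that dataset. Asi and Duchi [3] formalize this for vector-valued functions through a local-minimax risk. They show that the inverse sensitivity mechanism [2] nearly attains it under a growth condition, which asks that the values reachable by changing a few records fill out a Euclidean ball. Since that mechanism may be intractable, they approximate it, using gradients in the case of empirical risk minimization.

Two obstacles remain. The growth condition fails when the objective is much flatter in some directions than in others, and the guarantee can then exceed the local-minimax risk by a factor of order $d$. Also, [3] samples from the gradient mechanism efficiently only for quadratic objectives. This leaves open whether efficient, instance-optimal M-estimation is possible for general convex losses.

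We show that it is not, and we find the best possible factor. For mechanisms making polynomially many first-order queries, it is $\widetilde\Theta(d^{1/3})$.

### 1.1 Preliminaries

Let $\Theta\subset\mathbb R^d$ be compact and convex, with diameter at most $D$. We identify a record with its loss, so the data universe $\mathcal X$ is a family of convex $1$-Lipschitz functions on $\Theta$. For $\boldsymbol x=(\ell_1,\dots,\ell_n)\in\mathcal X^n$, let

$$F_{\boldsymbol x}=\sum_{i=1}^n\ell_i,\qquad f(\boldsymbol x)\in\operatorname*{argmin}_{\theta\in\Theta}F_{\boldsymbol x}(\theta),$$

with ties broken by any fixed rule. We say that $\mathcal X$ *contains the linear functions* if, for every $\|v\|\le1$, it contains $\langle v,\cdot\rangle$ up to an additive constant.

A mechanism $M$ is $\varepsilon$-differentially private ($\varepsilon$-DP) if $\mathbb P(M(\boldsymbol x)\in S)\le e^\varepsilon\,\mathbb P(M(\boldsymbol x')\in S)$ for all measurable $S$ whenever $d_{\rm ham}(\boldsymbol x,\boldsymbol x')\le1$. Throughout, $0<\varepsilon\le1$. The local-minimax risk of [3] is

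$$\mathcal R(\boldsymbol x;s)=\inf_{M\ \varepsilon\text{-DP}}\ \sup_{d_{\rm ham}(\boldsymbol x,\boldsymbol x')\le s}\mathbb E\|M(\boldsymbol x')-f(\boldsymbol x')\|,$$

and the radius proposed there is $s=\Theta(d/\varepsilon)$. The mechanism in the infimum may depend on $\boldsymbol x$ and need not be efficient.

A *query* $(i,\theta)$ returns $\ell_i(\theta)$ and a subgradient. Running times count queries and real arithmetic operations. For our algorithm, $\Theta$ is given by a separation oracle and a point $c_0\in\Theta$. The accuracy parameter $\rho>0$ is any number such that $\Theta$ contains a ball of radius $\rho$.

**Notation** The norm is Euclidean, $B(c,r)$ is a closed ball, and $g\sim N(0,I_d)$. The letters $C$ and $c$ denote positive universal constants. The notation $\widetilde O$ hides powers of $\log(dD/\rho)$.

### 1.2 Contributions

**An efficient mechanism** Section 2 gives an $\varepsilon$-DP mechanism that samples only from log-concave densities. When $\mathcal X$ contains the linear functions, its expected error at every $\boldsymbol x$ is at most $\widetilde O(d^{1/3})\big(\mathcal R(\boldsymbol x;\widetilde O(d/\varepsilon))+\rho\big)$ (Theorem 1).

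**Lower bounds** Section 3 shows that, for the family of all convex Lipschitz losses, reducing the factor to $d^{1/3}/48$ raises the query complexity to $\exp(\Omega(d^{1/3}))$ (Theorem 2). On the hard instances the obstruction is purely computational (Proposition 3.1). A weaker, conditional bound holds outside the query model (Theorem 3).

**Applications** Section 4 treats robust regression and objectives with quadratic growth given by an unknown matrix $H$. For the latter, the same mechanism has error $\widetilde O(\operatorname{tr}(H^{-1})/\varepsilon+\rho)$. This is optimal up to logarithms when the growth is two-sided around an interior minimizer and $n$ is large enough.

### 1.3 Related work

The closest results are the gradient and Hessian mechanisms of [3, 21] and the adaptive algorithms of Asi, Levy and Duchi [5]. The latter are efficient and nearly minimax optimal over classes defined by isotropic growth. Asi et al. [4] study instance-optimal estimation of population parameters. Chen, Sridharan and Steurer [12] obtain efficient pure-DP algorithms for known sparse or low-rank structure, whereas the geometry here depends on the private data. Georgiev and Hopkins [16] derive conditional computational gaps for private sparse mean estimation, a nonconvex problem.

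We use several existing ideas. Shrinking the domain follows private localization [8, 14, 5]. Upper envelopes of densities are used for pure privacy in [10, 15]. Our inner loop is a penalized form of sequentially normalized maximum likelihood [22]. Its analysis uses the Wills functional [24, 20] and the Hellinger-affinity argument for penalized likelihood [7]. The packing argument is from [19].

For the lower bounds, hiding a spike behind a ball is the standard obstruction to estimating the diameter of a convex body [11]. Replacing an oracle by a list-decodable code is due to Dobzinski and Vondrák [13].

## 2 The sequential envelope mechanism

The exponential mechanism is drawn toward regions of large volume, which may be far from the minimizer. We instead release a sequence of increasingly precise noisy observations of a near-minimizer. Each is normalized separately, so volume at fine scales does not affect the coarse observations. The parameters are

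$$m=\Big\lceil\log_2\frac{dD}\rho\Big\rceil,\qquad J=\min\{j\in\mathbb Z_{\ge0}:2^jm\ge d\},\qquad k_i=2^{18+i}m,\qquad\lambda=\frac{8m(J+1)}\varepsilon .$$

We call $k_0,\dots,k_J$ the *levels*. Note that $J\le\lceil\log_2d\rceil\le m$ and $k_J\le C(d+m)$.

**Algorithm 1: Sequential envelope mechanism**

For $t=0,\dots,m-1$:

1. Set $r=2^{-t}D$ and $\Theta_t=\Theta\cap B(c_t,r)$. Set $p_0=k_0/r^2$, and $p_i=k_{i-1}/r^2$ for $1\le i\le J$.
2. For $i=0,\dots,J$, draw $w_i\in\mathbb R^d$ with density proportional to $e^{-V_i(w)}$, where
$$V_i(w)=\min_{\theta\in\Theta_t}\Big\{\frac{F_{\boldsymbol x}(\theta)}{\lambda r}+\sum_{l<i}\frac{p_l}2\|w_l-\theta\|^2+\frac{p_i}2\|w-\theta\|^2\Big\}.$$
3. Set $\bar w=\sum_ip_iw_i/\sum_ip_i$. Without using the data, choose $c_{t+1}\in\Theta_t$ with $\|c_{t+1}-\bar w\|\le\operatorname{dist}(\bar w,\Theta_t)+r/8$.

Return $c_m$.

**Proposition 2.1.** *Algorithm 1 has an $\varepsilon$-DP implementation $M_{\rm env}$ that runs in time polynomial in $n,d,m$ and $1/\varepsilon$. Its expected error is at most twice the expected error with exact sampling.*

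### 2.1 Utility guarantees

Fix $\boldsymbol x$ and write $F=F_{\boldsymbol x}$. For a tilt $b\in\mathbb R^d$, define

$$\Phi(b)=\max_{\theta\in\Theta}\{\langle b,\theta\rangle-F(\theta)\},\qquad\Delta_b(\theta)=F(\theta)-\langle b,\theta\rangle+\Phi(b).$$

Thus $\Delta_b\ge0$ is the excess value of the tilted objective. We measure flatness by

$$\Gamma_b(\sigma)=\mathbb E\max_{\theta\in\Theta}\{\sigma\langle g,\theta\rangle-\Delta_b(\theta)\}=\mathbb E\,\Phi(b+\sigma g)-\Phi(b)\ge0,$$

and omit the subscript when $b=0$. Adding independent Gaussians gives

$$\Gamma\big(\sqrt{\sigma^2+\sigma'^2}\big)=\Gamma(\sigma)+\mathbb E\,\Gamma_{\sigma g}(\sigma'),\tag{1}$$

so $\Gamma$ is nondecreasing.

The next proposition bounds the error in terms of $\Gamma$. The mechanism needs to know neither $A$ nor $\kappa$.

**Proposition 2.2.** *Suppose that a number $A>0$ and a level $\kappa$ satisfy*

$$\Gamma(3\lambda\sqrt k)\le3A\lambda k\quad\text{for all levels }k\ge\kappa,\tag{2}$$

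$$\|\theta-f(\boldsymbol x)\|\le A+\frac{\Delta(\theta)}{\lambda\kappa}\quad\text{for all }\theta\in\Theta.\tag{3}$$

*Then $\mathbb E\|M_{\rm env}(\boldsymbol x)-f(\boldsymbol x)\|\le C(J+1)^2A+C\rho$.*

### 2.2 Instance-optimality

To verify (2) and (3), we show that a small local-minimax risk constrains the sublevel sets of every moderate tilt of $F$. Let $h=\lceil1/\varepsilon\rceil$.

**Lemma 2.1.** *Let $\mathcal X$ contain the linear functions, let $s$ be an integer with $64\le s\le n$, and let $\alpha>\mathcal R(\boldsymbol x;s)$. For every $\|b\|\le s/8$ there is a point $t_0\in\Theta$ with the following property. For each integer $1\le k\le s/(4h)$, some set $\mathcal N_k\subset B(t_0,9k\alpha)$ of at most $e^{3k}$ points satisfies*

$$\operatorname{dist}(\theta,\mathcal N_k)\le\frac{\Delta_b(\theta)}{kh}+8\alpha\qquad\text{for all }\theta\in\Theta.$$

Chaining along these sets from level $\kappa$ costs about $\alpha\kappa^{3/2}$ for the coarsest set and $\alpha\sqrt d$ for the unresolved balls of radius $8\alpha$. The two costs balance at $\kappa=d^{1/3}$, which gives our main upper bound.

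**Theorem 1.** *Let $\mathcal X$ contain the linear functions, and let $s=\lceil96\lambda k_J\rceil\le C(d+m)\,m\log(2d)/\varepsilon$. For every $n\ge1$ and every $\boldsymbol x\in\mathcal X^n$,*

$$\mathbb E\|M_{\rm env}(\boldsymbol x)-f(\boldsymbol x)\|\le C\,(d^{1/3}+m)\,m\log^3(2d)\,\big(\mathcal R(\boldsymbol x;s)+\rho\big).$$

## 3 Lower bounds for efficient mechanisms

In this section $\Theta$ is a Euclidean ball and $\mathcal X$ is the family of all convex $1$-Lipschitz losses.

**Theorem 2.** *Let $\Theta=B(0,1)$, $1\le\gamma\le d^{1/3}/48$ and $n\ge16d/\varepsilon$. Suppose that $M$ is $\varepsilon$-DP, accesses the losses only through queries, and satisfies*

$$\mathbb E\|M(\boldsymbol x)-f(\boldsymbol x)\|\le\gamma\big(\mathcal R(\boldsymbol x;n/16)+1/d\big)\qquad\text{for all }\boldsymbol x\in\mathcal X^n.$$

*Then on some dataset $M$ makes at least $\frac12\exp\big(d/(48\gamma)^2\big)-1$ queries in expectation.*

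The risk increases with the radius, so the bound also applies to every smaller radius. This includes $d/\varepsilon$ and, once $n\ge16s$, the radius in Theorem 1.

We now describe the hard instances. Rescaling $\theta$ and the losses by the same factor, we may take $\Theta=B(0,R)$ with $R\ge2$. Let $\psi(t)=t^2/2$ on $[0,1]$ and $\psi(t)=t-1/2$ for $t>1$. For a convex set $K$ and a unit vector $u$, define

$$\ell_K(\theta)=\frac12\psi(\operatorname{dist}(\theta,K))+\frac{\|\theta\|^2}{2n\varepsilon},\qquad K_u=\operatorname{conv}\big(B(0,1)\cup\{Ru\}\big).$$

For $n\ge32R/\varepsilon$, these losses are smooth, strongly convex and $1$-Lipschitz on $\Theta$. Let $\boldsymbol x_u$ consist of $n$ copies of $\ell_{K_u}$. Obtain $\boldsymbol y_u$ by replacing $\lceil R/\varepsilon\rceil$ of them with $-\langle u,\cdot\rangle$.

**Lemma 3.1.** *Let $R\ge2$ and $n\ge32R/\varepsilon$.*

1. *We have $f(\boldsymbol x_u)=0$ and $f(\boldsymbol y_u)=Ru$. Both $\mathcal R(\boldsymbol x_u;n/16)$ and $\mathcal R(\boldsymbol y_u;n/16)$ are at most $5$.*
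2. *If an $\varepsilon$-DP query mechanism has expected error at most $R/4$ on every $\boldsymbol y_u$, then on some dataset it makes at least $\frac12\exp\big(\frac d{2R^2}-2R\big)-1$ queries in expectation.*

Privacy forces the mechanism, when run on $\boldsymbol x_u$, to land near the tip $Ru$ with probability $e^{-O(R)}$. A query detects the spike with probability at most $e^{-d/(2R^2)}$. These two rates cross at $R\asymp d^{1/3}$.

Taking $R=d$ in part 1 also shows that the modulus of continuity at distance $\lceil d/\varepsilon\rceil$, which governs the guarantee in [3], can be $d/5$ times the local-minimax risk.

Without a limit on queries, there is no need to know $u$ in advance.

**Proposition 3.1.** *Let $2\le R\le d^{1/3}/2$ and $n\ge8d^2/\varepsilon$. One $\varepsilon$-DP mechanism has expected error at most $40$ on every dataset within distance $n/16$ of any $\boldsymbol y_u$.*

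A polynomial gap persists when each loss is supplied as a program that evaluates it to any requested number of bits in polynomial time. We assume the randomized exponential time hypothesis: 3-SAT on $\nu$ variables has no bounded-error algorithm running in time $2^{o(\nu)}$.

**Theorem 3.** *Under this hypothesis, with $\varepsilon=1$ and $\Theta=B(0,1)$, no polynomial-time $\varepsilon$-DP mechanism that receives such programs has expected error at most $\frac1{40}d^{1/6}\,\mathcal R(\boldsymbol x;n/16)$ for all $d$, all $n\ge16d$ and all $\boldsymbol x$.*

## 4 Applications

### 4.1 Robust regression

Consider losses $\phi(\langle a,\theta\rangle-y)$ with $\|a\|\le1$ and $y\in\mathbb R$, where $\phi$ is the absolute value or the Huber loss $\psi(|\cdot|)$. For sufficiently negative $y$, such a loss equals $\langle a,\cdot\rangle$ plus a constant on $\Theta$. Theorem 1 therefore applies to every design, with the local-minimax risk computed over regression datasets only.

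### 4.2 Anisotropic quadratic growth

On well-behaved instances the mechanism does not pay the factor $d^{1/3}$. Write $\|v\|_H^2=v^THv$.

**Proposition 4.1.** *Suppose that $\Delta(\theta)\ge\frac12\|\theta-f(\boldsymbol x)\|_H^2$ on $\Theta$ for some $H\succ0$. Then*

$$\mathbb E\|M_{\rm env}(\boldsymbol x)-f(\boldsymbol x)\|\le\frac{Cm\log^3(2d)}\varepsilon\big(\operatorname{tr}H^{-1}+m\|H^{-1}\|_{\rm op}\big)+C\rho.$$

*Conversely, let $\mathcal X$ contain the linear functions, and let $n\ge s$ with $s$ as in Theorem 1. Suppose that $\Theta$ contains $B(f(\boldsymbol x),\operatorname{tr}(H^{-1})/\varepsilon)$, and that $\Delta(\theta)\le\frac\beta2\|\theta-f(\boldsymbol x)\|_H^2$ on this ball for some $\beta\ge1$. Then*

$$\mathcal R(\boldsymbol x;s)\ge\frac{c\operatorname{tr}H^{-1}}{\beta\varepsilon\log(2d)}.$$

**Comparison with the Hessian mechanism** For smooth objectives with Hessian $H$ at the minimizer, Proposition 2.3 of [3] gives root mean squared error $O(\sqrt{d\operatorname{tr}H^{-2}}/\varepsilon)$. We always have $\operatorname{tr}H^{-1}\le\sqrt{d\operatorname{tr}H^{-2}}$, and the gap can approach $\sqrt d$. Our upper bound also needs no second derivatives.

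All our results concern pure privacy. We do not claim that $1/3$ is the optimal exponent for restricted families such as regression, for mechanisms that read source code, or for mechanisms with unlimited computation.

## References

[1] D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. *STOC*, 1991.

[2] H. Asi and J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

[3] H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*, 2020.

[4] H. Asi, J. Duchi, S. Haque, Z. Li, and F. Ruan. Universally instance-optimal mechanisms for private statistical estimation. *COLT*, 2024.

[5] H. Asi, D. Levy, and J. Duchi. Adapting to function difficulty and growth conditions in private optimization. *NeurIPS*, 2021.

[6] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

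[7] A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 1991.

[8] R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

[9] S. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.

[10] C. Borgs, J. Chayes, A. Smith, and I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

[11] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Approximation of diameters: Randomization doesn't help. *FOCS*, 1998.

[12] H. Chen, D. N. Sridharan, and D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609, 2026.

[13] S. Dobzinski and J. Vondrák. From query complexity to computational complexity. *STOC*, 2012.

[14] V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. *STOC*, 2020.

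[15] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[16] K. Georgiev and S. Hopkins. Privacy induces robustness: Information-computation gaps and sparse mean estimation. *NeurIPS*, 2022.

[17] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[18] V. Guruswami. *List Decoding of Error-Correcting Codes*. LNCS 3282, Springer, 2004.

[19] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[20] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

[21] M. Reimherr and J. Awan. KNG: The K-norm gradient mechanism. *NeurIPS*, 2019.

[22] T. Roos and J. Rissanen. On sequentially normalized maximum likelihood models. *WITMSE*, 2008.

[23] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.

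[24] R. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.*, 1996.

# Appendix

## A Proofs of Section 2

### A.1 Proof of Proposition 2.1

Condition on all earlier draws. For neighboring datasets, $F_{\boldsymbol x}-F_{\boldsymbol x'}$ is $2$-Lipschitz, so it is within $2r$ of a constant on $\Theta_t$. The difference of the two versions of $V_i$ is then within $2/\lambda$ of a constant. Hence one draw is $(4/\lambda)$-DP. The same holds if its density is restricted to a data-independent set.

The function $V_i$ is a Moreau envelope. It is convex, with gradient $p_i(w-\theta(w))$ for some $\theta(w)\in B(c_t,r)$. Therefore

$$\Big|V_i(w)-V_i(c_t)-\frac{p_i}2\|w-c_t\|^2\Big|\le p_ir\|w-c_t\|.$$

Both $p_ir^2$ and $d$ are at most $k_J$. By Gaussian tail bounds, the cube centered at $c_t$ with half-side $C\sqrt{(k_J+\log\lambda)/p_i}$ has mass at least $e^{-1/\lambda}$. We restrict the draw to this cube.

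We use the following sampler [1, 8]. Given a convex $G$-Lipschitz function $V$ on a cube of side $L$, it returns a point whose density is within a factor $e^{\pm\eta}$ of the density proportional to $e^{-V}$, in time polynomial in $d$, $GL$ and $1/\eta$. Here $GL$ is polynomial in $k_J$ and $\log\lambda$.

The sampler is a Metropolis walk on a grid, so values of $V$ accurate to $c\eta$ suffice: such errors change its stationary law and conductance by factors $e^{O(c\eta)}$. The ellipsoid method [17] computes these values deterministically in polynomial time, because $\Theta_t$ contains a ball of radius $\rho r/D$. It also performs step 3.

Take total multiplicative accuracy $e^{\pm1/\lambda}$. Each implemented draw is $(6/\lambda)$-DP, so the $m(J+1)$ draws together are $\varepsilon$-DP. Each also has density at most $e^{2/\lambda}$ times the exact, unrestricted density. The density of the whole transcript thus increases by a factor at most $e^{\varepsilon/4}\le2$, and so does the expected error. ∎

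### A.2 Proof of Proposition 2.2

By Proposition 2.1 we may assume exact sampling. Write $\theta^\star=f(\boldsymbol x)$, and consider a round in which $\theta^\star\in\Theta_t$. All maxima below are over $\Theta_t$.

Let $U=\Delta/(\lambda r)$, which is convex with minimum $0$. Let $\varphi_p$ be the density of $N(0,I_d/p)$, and set

$$\tau_i=\sum_{l\le i}p_l=\frac{k_i}{r^2},\qquad\bar w_i=\frac1{\tau_i}\sum_{l\le i}p_lw_l,\qquad Q_i=\max_\theta\ e^{-U(\theta)}\prod_{l\le i}\varphi_{p_l}(w_l-\theta).$$

Let $\theta_i$ be the unique maximizer in $Q_i$. Finally, define

$$W(\tau)=\int\max_\theta\ e^{-U(\theta)/3}\varphi_\tau(w-\theta)\,dw.$$

**Lemma A.1.** *Conditionally on the previous rounds:*

1. *$\mathbb E\exp(2U(\theta_i)/3)\le W(\tau_i)$ for $0\le i\le J$.*
2. *$\mathbb E\exp(\tau_{i-1}\|\theta_i-\theta_{i-1}\|^2/8)\le W(\tau_{i-1})^2$ for $1\le i\le J$.*
3. *$\mathbb E\exp(\tau_J\|\bar w_J-\theta_J\|^2/4)\le2^{d/2}W(\tau_J/2)$.*

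**Proof** Put $Q_{-1}=1$ and $\theta_{-1}=\theta^\star$. The conditional density of $w_i$ is $Q_i/\int Q_i\,dw_i$. Substituting $\theta=\theta_{i-1}$ in the maximum gives $\int Q_i\,dw_i\ge Q_{i-1}$. By telescoping, the joint density of $w_0,\dots,w_i$ is at most $Q_i$.

The Gaussian product factors into $\varphi_{\tau_i}(\bar w_i-\theta)$ and a probability density for the residuals that does not depend on $\theta$. So $\theta_i$ is a function of $\bar w_i$, and $\bar w_i$ has density at most $e^{-U(\theta_i)}\varphi_{\tau_i}(\bar w_i-\theta_i)$. This proves part 1. It also proves part 3, because $U\ge0$ and $\varphi_\tau(v)e^{\tau\|v\|^2/4}=2^{d/2}\varphi_{\tau/2}(v)$.

For part 2, write $\tau=\tau_{i-1}=p_i$. By the same factorization, $(\bar w_{i-1},w_i)$ has density at most

$$\big[e^{-U(\theta_i)}\varphi_\tau(\bar w_{i-1}-\theta_i)\big]\,\varphi_\tau(w_i-\theta_i).$$

As a function of $\theta_i$, the bracket is maximized at $\theta_{i-1}$. It is therefore at most the geometric mean of its values at the two points. With $\mu=(\theta_i+\theta_{i-1})/2$ and $\bar U=(U(\theta_i)+U(\theta_{i-1}))/2$, this mean equals

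$$e^{-\bar U}\,\varphi_\tau(\bar w_{i-1}-\mu)\,e^{-\tau\|\theta_i-\theta_{i-1}\|^2/8}.$$

Convexity gives $U(\mu)\le\bar U$, and nonnegativity gives $U(\theta_i)\le2\bar U$. Hence the density multiplied by $e^{\tau\|\theta_i-\theta_{i-1}\|^2/8}$ is at most

$$e^{-U(\mu)/3}\varphi_\tau(\bar w_{i-1}-\mu)\cdot e^{-U(\theta_i)/3}\varphi_\tau(w_i-\theta_i).$$

Maximize the two factors separately over $\mu$ and $\theta_i$, and integrate. ∎

To bound $W$, we use the dual form of the Gaussian transportation inequality [9]: for every Lipschitz $\Psi$,

$$\mathbb E\exp\Big(\inf_y\big\{\Psi(y)+\tfrac12\|g-y\|^2\big\}\Big)\le\exp\big(\mathbb E\Psi(g)\big).$$

Take $\Psi(y)=\max_\theta\{\sqrt\tau\langle y,\theta\rangle-U(\theta)/3\}$. The infimum is at least

$$\max_\theta\big\{\sqrt\tau\langle g,\theta\rangle-\tfrac\tau2\|\theta\|^2-U(\theta)/3\big\},$$

and the exponential of this quantity has expectation $W(\tau)$. Thus, by (2) and the monotonicity of $\Gamma$, for every level $k\ge\kappa$ and every $\tau\le k/r^2$,

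$$\log W(\tau)\le\frac{\Gamma(3\lambda r\sqrt\tau)}{3\lambda r}\le\frac{Ak}r.$$

Write $\kappa=k_{i_0}$. Apply Markov's inequality to Lemma A.1, with failure probability $e^{-3m}$ for each estimate. Using (3) for the first estimate, we obtain

$$\begin{aligned}
\|\theta_{i_0}-\theta^\star\|&\le A+\frac{rU(\theta_{i_0})}\kappa\le\frac52A+\frac{9rm}{2\kappa},\\
\|\theta_i-\theta_{i-1}\|^2&\le16Ar+\frac{24r^2m}{k_{i-1}}\qquad(i_0<i\le J),\\
\|\bar w_J-\theta_J\|^2&\le4Ar+\frac{r^2(2d+12m)}{k_J}.
\end{aligned}$$

Suppose that $r\ge6400(J+1)^2A$. We have $k_i=2^{18+i}m$ and $k_J\ge2^{18}d$, so summing the distances gives

$$\|\bar w_J-\theta^\star\|\le5(J+1)\sqrt{Ar}+\frac{27r}{512}\le\frac r8.$$

Then $\|c_{t+1}-\theta^\star\|\le3r/8$, and $\theta^\star\in\Theta_{t+1}$.

Let $t^\star$ be the first $t$ such that $2^{-t}D<6400(J+1)^2A$ or $t=m$. By induction, $\|c_{t^\star}-\theta^\star\|\le2^{-t^\star}D$ except with probability at most $m(J+2)e^{-3m}\le e^{-m}$. The remaining rounds move the center by at most $2\cdot2^{-t^\star}D$ in total. On the failure event the error is at most $D$. Since $2^{-m}D\le\rho$, the proposition follows. ∎

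### A.3 Proof of Lemma 2.1

We first free $s$ records without making the objective steeper. Extend each $\ell_i$ to a convex $1$-Lipschitz function on $\mathbb R^d$, and let $\theta_b$ minimize $\Delta_b$ on $\Theta$. By optimality, there are subgradients $v_i\in\partial\ell_i(\theta_b)$, with mean $\bar v$, such that $\langle n\bar v-b,\theta-\theta_b\rangle\ge0$ on $\Theta$. With $E_i(\theta)=\ell_i(\theta)-\ell_i(\theta_b)-\langle v_i,\theta-\theta_b\rangle\ge0$, we have

$$\Delta_b(\theta)=\sum_iE_i(\theta)+\langle n\bar v-b,\theta-\theta_b\rangle.$$

A uniformly random set $I$ of $s$ indices satisfies $\mathbb E\|\sum_{i\in I}(v_i-\bar v)\|^2\le s$. Fix a set $I$ for which this norm is at most $\sqrt s$, and put

$$\xi=\sum_{i\in I}(v_i-\bar v)-\Big(1-\frac sn\Big)b,\qquad G=\sum_{i\notin I}\ell_i+\langle\xi,\cdot\rangle.$$

Then $\|\xi\|\le\sqrt s+s/8\le s/4$, and

$$G(\theta)-G(\theta_b)=\sum_{i\notin I}E_i(\theta)+\Big(1-\frac sn\Big)\langle n\bar v-b,\theta-\theta_b\rangle\in[0,\Delta_b(\theta)].\tag{4}$$

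Replace $\lceil s/4\rceil$ records of $I$ by linear losses summing to $\langle\xi,\cdot\rangle$, and replace the other records of $I$ by constant losses. The resulting dataset $\boldsymbol z$ has objective $G$ up to a constant, and at least $s/2$ constant records in $I$. Set $t_0=f(\boldsymbol z)$. For $\|a\|\le kh$, obtain $\boldsymbol z_a$ by replacing $kh$ of these constant records with $-\langle a/(kh),\cdot\rangle$. At least one constant record remains.

Every dataset used below agrees with $\boldsymbol x$ outside $I$. So one $\varepsilon$-DP mechanism $M$ has expected error at most $\alpha$ on all of them. For two of them at distance at most $j$, the triangle inequality and group privacy give

$$\|f(\boldsymbol z')-f(\boldsymbol z'')\|\le(1+e^{\varepsilon j})\alpha.\tag{5}$$

Since $\varepsilon h\le2$, passing from $\boldsymbol z$ to $\boldsymbol z_a$ in $k$ steps of $h$ records gives $\|f(\boldsymbol z_a)-t_0\|\le9k\alpha$.

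Let $\mathcal N_k$ be a maximal subset of $\{f(\boldsymbol z_a):\|a\|\le kh\}$ with pairwise distances greater than $4\alpha$. The balls of radius $2\alpha$ around its points are disjoint. By Markov's inequality and group privacy, each contains $M(\boldsymbol z)$ with probability at least $e^{-2k}/2$. Hence $|\mathcal N_k|\le2e^{2k}\le e^{3k}$.

Next we show that the set $S_a$ of minimizers of $G-\langle a,\cdot\rangle$ has diameter at most $4\alpha$. For a unit vector $v$, replace a remaining constant record of $\boldsymbol z_a$ by $\mp\langle v,\cdot\rangle$, and let $t_\pm$ be the resulting values of $f$. Optimality gives $\langle v,t_-\rangle\le\langle v,\theta\rangle\le\langle v,t_+\rangle$ for all $\theta\in S_a$. By (5) with $j=1$, we have $\|t_+-t_-\|\le4\alpha$. So $S_a$ has width at most $4\alpha$ in every direction.

Finally, given $\theta\in\Theta$, let $\theta'$ minimize $G+kh\|\cdot-\theta\|$ over $\Theta$. By (4), $\|\theta-\theta'\|\le\Delta_b(\theta)/(kh)$. By the subdifferential sum rule, $\theta'\in S_a$ for some $\|a\|\le kh$. Thus $\theta'$ is within $4\alpha$ of $f(\boldsymbol z_a)$, which is within $4\alpha$ of $\mathcal N_k$. ∎

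### A.4 Proof of Theorem 1

If $n<s$, the neighborhood of $\boldsymbol x$ is all of $\mathcal X^n$. Apply (5) to the two datasets $(\pm\langle v,\cdot\rangle,0,\dots,0)$ for each unit vector $v$. This gives $\operatorname{diam}\Theta\le4\mathcal R(\boldsymbol x;s)$, and the theorem follows because the output lies in $\Theta$.

Assume now that $n\ge s$, and put $\alpha=\mathcal R(\boldsymbol x;s)+\rho$. Let $\kappa$ be the smallest level with $\kappa\ge d^{1/3}$. Then $\kappa\le C(d^{1/3}+m)$ and $k_J\le C\kappa^3$. Since $h\le\lambda$, Lemma 2.1 applies at every level.

**Step 1: one noise scale.** Fix $\|b\|\le s/8$, and take $t_0$ and the sets $\mathcal N_k$ from Lemma 2.1. Let $\mathcal E$ be the event that all of the following hold:

- $\langle g,t-t_0\rangle\le4\sqrt\kappa\,\|t-t_0\|$ for all $t\in\mathcal N_\kappa$;
- $\langle g,t-t'\rangle\le4\sqrt k\,\|t-t'\|$ for all levels $k>\kappa$, all $t\in\mathcal N_k$ and all $t'\in\mathcal N_{k/2}$;
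- $\|g\|\le4\sqrt{k_J}$.

A union bound gives $\mathbb P(\mathcal E^c)\le\sum_{k\ge\kappa}e^{4.5k-8k}+e^{-4.5k_J}\le e^{-2m}$. Here and below, sums over $k$ run over levels.

Given $\theta\in\Theta$, let $\pi_k$ be a nearest point of $\mathcal N_k$, and let $\delta_k=\Delta_b(\theta)/(kh)+8\alpha$. Then $\|\theta-\pi_k\|\le\delta_k$ and $\|\pi_k-\pi_{k/2}\|\le3\delta_k$. On $\mathcal E$, telescoping along $t_0,\pi_\kappa,\pi_{2\kappa},\dots,\pi_{k_J},\theta$ gives

$$\langle g,\theta-t_0\rangle\le36\alpha\kappa^{3/2}+16\sum_{k\ge\kappa}\sqrt k\,\delta_k\le\frac{55\,\Delta_b(\theta)}{h\sqrt\kappa}+C\alpha\kappa^{3/2}.$$

Set $\sigma_0=h\sqrt\kappa/55$. The quantity $\max_\theta\{\sigma_0\langle g,\theta-t_0\rangle-\Delta_b(\theta)\}$ has expectation $\Gamma_b(\sigma_0)$. It is at most $C\sigma_0\alpha\kappa^{3/2}$ on $\mathcal E$, and it is always at most $\sigma_0D\|g\|$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $\sigma_0D\sqrt d\,e^{-m}\le\sigma_0\rho$ to the expectation. Therefore

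$$\Gamma_b(\sigma_0)\le\frac{C\alpha\kappa}h\,\sigma_0^2\qquad\text{for all }\|b\|\le s/8.\tag{6}$$

**Step 2: larger noise scales.** Let $\sigma_0\le\sigma\le3\lambda\sqrt{k_J}$ and $N=\lceil\sigma^2/\sigma_0^2\rceil$. By (1),

$$\Gamma(\sigma)\le\sum_{j=0}^{N-1}\mathbb E\,\Gamma_{\sqrt j\sigma_0g}(\sigma_0).$$

When $\|g\|\le4\sqrt{k_J}$, the tilt has norm at most $12\lambda k_J\le s/8$, so (6) applies. The complementary event has probability at most $e^{-m}$. Since $\Gamma_b(\sigma_0)\le\sigma_0D\sqrt d$ for every $b$, that event contributes at most $\sigma_0\rho$ to each term. Hence

$$\Gamma(\sigma)\le\frac{C\alpha\kappa}h\,\sigma^2.$$

This gives (2) with $A=C\lambda\kappa\alpha/h$.

**Step 3: condition (3).** Apply Lemma 2.1 with $b=0$ and $k=\lceil\lambda\kappa/h\rceil$, for which $kh\le2\lambda\kappa\le s/4$. It gives $\|\theta-t_0\|\le\Delta(\theta)/(\lambda\kappa)+17k\alpha$ for every $\theta\in\Theta$, including $f(\boldsymbol x)$. Hence

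$$\|\theta-f(\boldsymbol x)\|\le\frac{\Delta(\theta)}{\lambda\kappa}+\frac{68\lambda\kappa\alpha}h.$$

Both conditions of Proposition 2.2 therefore hold with $A=C\lambda\kappa\alpha/h\le Cm(J+1)\kappa\alpha$. That proposition gives the theorem. ∎

## B Proofs of Section 3 (lower bounds)

### B.1 Proof of Lemma 3.1

**Part 1.** Clearly $f(\boldsymbol x_u)=0$. Let $j=\lceil R/\varepsilon\rceil$, so that $j\le2R/\varepsilon\le n/16$. The quadratic and linear terms of $F_{\boldsymbol y_u}$ have unconstrained minimizer $\frac{jn\varepsilon}{n-j}u$, whose norm is at least $R$. Their minimizer on $\Theta$ is therefore $Ru$. The distance term vanishes there, so $f(\boldsymbol y_u)=Ru$.

Let $\mathcal Z_u$ be the set of datasets within distance $n/8$ of $\boldsymbol x_u$. It contains both neighborhoods in the statement. Let $\boldsymbol z\in\mathcal Z_u$, and consider a point at distance more than $1$ from $K_u$. Moving toward $K_u$ decreases the distance terms at rate at least $7n/16$. It increases the other terms at rate at most $R/\varepsilon+n/8\le5n/32$. So $f(\boldsymbol z)$ is within $1$ of $K_u$, and hence within $2$ of the segment $[0,Ru]$.

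Let $\mathcal Z$ be the set of all datasets whose objective is $\frac7{8\varepsilon}$-strongly convex. It contains every $\mathcal Z_u$. For $\boldsymbol z,\boldsymbol z'\in\mathcal Z$, adding the two strong convexity inequalities gives

$$\frac7{8\varepsilon}\|f(\boldsymbol z)-f(\boldsymbol z')\|^2\le2\,d_{\rm ham}(\boldsymbol z,\boldsymbol z')\,\|f(\boldsymbol z)-f(\boldsymbol z')\|.$$

For a unit vector $v$, the function $\langle v,f(\cdot)\rangle$ is thus $3\varepsilon$-Lipschitz on $\mathcal Z$. Extend it to $\mathcal X^n$ with the same constant by McShane's formula.

Let $M_v$ add Laplace noise of scale $3$ to this extension and multiply the result by $v$. This mechanism is $\varepsilon$-DP, and its expected error on $\mathcal Z_u$ is at most $3+2+R\|u-v\|$. Taking $v=u$ proves part 1.

**Part 2.** Define the cone $S_u=\{\theta\ne0:\langle\theta,u\rangle\ge\|\theta\|/R\}$. It contains $B(Ru,R/2)$. Markov's inequality at $\boldsymbol y_u$ and group privacy give

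$$\mathbb P(M(\boldsymbol x_u)\in S_u)\ge\tfrac12e^{-2R}.\tag{7}$$

Let $\boldsymbol x_\circ$ consist of $n$ copies of $\ell_{B(0,1)}$. If $\theta\notin S_u$ and $\|\theta\|>1$, then $K_u$ lies in the halfspace $\{\langle\theta/\|\theta\|,\cdot\rangle\le1\}$, so $\operatorname{dist}(\theta,K_u)=\|\theta\|-1$. On the unit ball both distance terms vanish. Hence $\ell_{K_u}$ and $\ell_{B(0,1)}$ agree in a neighborhood of every point outside $S_u$.

With the same random choices, the runs on $\boldsymbol x_u$ and $\boldsymbol x_\circ$ therefore agree until the first query in $S_u$. The probability in (7) is at most the probability that the run on $\boldsymbol x_\circ$ queries or outputs a point of $S_u$.

That run does not depend on $u$. For uniform $u$, a fixed point lies in $S_u$ with probability at most $e^{-d/(2R^2)}$, by the spherical cap bound [6, Lemma 2.2]. If $N$ is the expected number of queries on $\boldsymbol x_\circ$, averaging over $u$ gives

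$$\tfrac12e^{-2R}\le(N+1)\,e^{-d/(2R^2)}.\qquad∎$$

### B.2 Proof of Theorem 2

Rescale $\Theta$ to radius $R=24\gamma\le d^{1/3}/2$. Then $n\ge32R/\varepsilon$. By part 1 of Lemma 3.1, the expected error on each $\boldsymbol y_u$ is at most $\gamma(5+R/d)\le R/4$. So part 2 applies. Since $8R^3\le d$,

$$\frac d{2R^2}-2R\ge\frac d{4R^2}=\frac d{(48\gamma)^2}.\qquad∎$$

### B.3 Proof of Proposition 3.1

Take a $(1/R)$-net of the unit sphere with at most $(3R)^d$ points. Select $v$ from it by the exponential mechanism with budget $\varepsilon/2$, minimizing the score $F_{\boldsymbol z}(Rv)-F_{\boldsymbol z}(0)$. This score has sensitivity $2R$. Its expectation therefore exceeds the minimum over the net by at most $8Rd\log(3R)/\varepsilon\le n$.

Let $\boldsymbol z\in\mathcal Z_u$. Some net point $v'$ has $F_{\boldsymbol z}(Rv')-F_{\boldsymbol z}(Ru)\le n$. Also, for every unit vector $v$,

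$$\operatorname{dist}(Rv,K_u)\ge\operatorname{dist}(Rv,[0,Ru])-1\ge\tfrac R2\|v-u\|-1.$$

The quadratic terms agree at $Rv$ and $Ru$, so

$$F_{\boldsymbol z}(Rv)-F_{\boldsymbol z}(Ru)\ge\frac{7n}{16}\Big(\frac R2\|v-u\|-\frac32\Big)-\frac n8R\|v-u\|\ge\frac{3n}{32}R\|v-u\|-n.$$

It follows that the selected $v$ has $\mathbb E\,R\|v-u\|\le32$. Now run $M_v$ with noise scale $6$, which uses the other half of the budget. The expected error is at most $6+2+32=40$. ∎

### B.4 Proof of Theorem 3

Given a 3-CNF formula on $\nu$ variables, let $R\ge2$ be the least integer with $R\log_2R\ge\nu$. Then $R=o(\nu)$. Choose a prime $q\in[4R^3,8R^3]$, and put $d=q^2$ and $n=16d$. Note that $d^{1/6}\le2R$.

Encode assignments injectively as polynomials $P$ of degree less than $R$ over $\mathbb F_q$. Let $u_P\in\mathbb R^{\mathbb F_q\times\mathbb F_q}$ be $q^{-1/2}$ times the indicator of the graph of $P$. This is a unit vector.

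We use weighted Guruswami–Sudan decoding [18, Chapter 6]. Given nonnegative weights $\omega\ne0$, it lists in polynomial time all such $P$ with

$$\sum_{a\in\mathbb F_q}\omega_{a,P(a)}\ge\sqrt R\,\|\omega\|+\|\omega\|_\infty.$$

If $b\ne0$ and $\langle b,u_P\rangle\ge\|b\|/R$, then the positive part of $b$ satisfies this condition, since $\sqrt q/R\ge2\sqrt R$. So we can list all $P$ with $b\in S_{u_P}$ in polynomial time.

Add random parity constraints to the formula. If it is satisfiable, exactly one solution survives with probability $\Omega(1/\nu)$ [23]. Let $K$ be the convex hull of the unit ball and the points $Ru_P$ for the surviving solutions $P$. Its support function is

$$h_K(b)=\max\Big\{\|b\|,\ \max_{P\text{ surviving}}R\langle b,u_P\rangle\Big\}.$$

We can evaluate $h_K$ by listing the candidates and checking each against the constraints. The ellipsoid method [17] then evaluates $\operatorname{dist}(\theta,K)=\max_{\|b\|\le1}\{\langle b,\theta\rangle-h_K(b)\}$ to any requested precision. Thus we can write a polynomial-time program for $\ell_K$ without knowing a solution.

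Suppose the mechanism in the theorem exists, and rescale it to $B(0,R)$. If the solution $P$ is unique, $n$ copies of our program form $\boldsymbol x_u$ with $u=u_P$. By Lemma 3.1, the expected error at $\boldsymbol y_u$ is at most $5d^{1/6}/40\le R/4$, so (7) holds.

Running the mechanism on $\boldsymbol x_u$ and list decoding its output therefore finds $P$ with probability at least $e^{-2R}/2$. Repeat the whole procedure $O(\nu e^{2R})$ times, verifying every candidate. This decides satisfiability with bounded error in time $2^{o(\nu)}$, a contradiction. ∎

## C Proof of Proposition 4.1

Let $\mu_1\le\dots\le\mu_d$ be the eigenvalues of $H$. Quadratic growth gives

$$\Gamma(\sigma)\le\mathbb E\max_{v\in\mathbb R^d}\big\{\sigma\langle g,v\rangle-\tfrac12\|v\|_H^2\big\}=\tfrac12\sigma^2\operatorname{tr}H^{-1}$$

and

$$\|\theta-f(\boldsymbol x)\|\le\sqrt{\frac{2\Delta(\theta)}{\mu_1}}\le\frac{\Delta(\theta)}{\lambda k_0}+\frac{\lambda k_0}{2\mu_1}.$$

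Proposition 2.2 with $\kappa=k_0$ and $A=\frac32\lambda\operatorname{tr}H^{-1}+\lambda k_0/(2\mu_1)$ proves the upper bound.

For the lower bound, fix $k\le d$ and $\alpha>\mathcal R(\boldsymbol x;s)$. Put $\eta=k/(e^3\beta\mu_k\varepsilon)$, which is at most $\operatorname{tr}(H^{-1})/\varepsilon$. Consider the $k$-dimensional ball of radius $\eta$ around $f(\boldsymbol x)$ in the directions of the first $k$ eigenvectors. On it, $\Delta\le\beta\mu_k\eta^2/2$, so $\Delta/(kh)\le\eta/(2e^3)$.

By Lemma 2.1, this ball is covered by at most $e^{3k}$ balls of radius $\eta/(2e^3)+8\alpha$. Comparing $k$-dimensional volumes shows that this radius is at least $\eta/e^3$. Hence

$$\frac1{\mu_k}\le\frac{C\beta\varepsilon\alpha}k.$$

Summing over $k\le d$ and letting $\alpha$ decrease to $\mathcal R(\boldsymbol x;s)$ completes the proof. ∎
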